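# Linear Spectral-Temporal Graph Neural Networks Are Universal on Every Connected Graph at Optimal Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral-temporal graph neural networks (SPTGNNs) model multivariate time series by alternating graph filters with temporal filters. Their known universality theorem concerns a single input window, and it requires a simple Laplacian spectrum and an input containing every graph frequency. We remove both assumptions and treat many windows at once. A stack of linear blocks with first-order graph filters can map given windows to almost all targets if and only if the windows are linearly independent on each connected component. We also determine the depth. On every connected graph with $N$ nodes, $\lceil s/T\rceil$ residual blocks with complex temporal weights and one fixed first-order graph filter fit $s\le NT$ generic windows of length $T$. No smaller depth works, even with trainable graph filters of degree up to $T$. In particular, $N$ blocks represent almost every linear spatio-temporal operator. We prove corresponding results without residual connections, and show for $T\ge2$ that $O(N)$ blocks with real weights represent every real operator exactly.

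## 1 Introduction

Graph neural networks forecast multivariate time series by combining information across variables and across time. Spectral-temporal models such as StemGNN [1] carry out both operations in frequency domains. Jin et al. [2] gave this family a general formulation, in which each block applies a polynomial graph filter and then an individual temporal filter at each node. Their Theorem 1 states that a linear SPTGNN can produce arbitrary representations exactly when **(1)** the normalized Laplacian has distinct eigenvalues, **(2)** no graph frequency is absent from the input, and **(3)** the temporal filters are fully expressive.

This theorem leaves two gaps. First, its spectral assumption excludes cycles, square grids, large stars and many other symmetric graphs. Second, the weights may depend on the one window being processed, whereas a forecaster must serve many windows with the same weights. We therefore ask:

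> **Q1.** Which conditions on the graph and the data are needed for universality?
>
> **Q2.** How many blocks are needed to fit $s$ windows simultaneously?
>
> **Q3.** Is the residual connection essential?
>
> **Q4.** What can be represented exactly with real weights?

Our contributions answer these questions in turn.

- We give a necessary and sufficient condition for universality on any number of windows. It does not involve the spectrum (**Q1**; Theorem 1).
- Our main result determines the minimum residual depth on every connected graph, for filter degrees $1\le K\le T$ (**Q2**; Theorem 2).
- Without residual connections, one extra block suffices on all trees and for almost all edge weights. It suffices on every connected graph once $K$ reaches the diameter (**Q3**; Theorem 3).
- For $T\ge2$, real weights represent every real operator at a depth that is optimal up to a constant factor (**Q4**; Theorem 4).

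| Result | Graph | Windows | Degree | Blocks |
|---|---|---|---|---|
| [2, Thm. 1] | simple spectrum | one, with all frequencies | $N-1$ | $1$ |
| Theorem 2 | any connected | $s\le NT$, generic | $1$ | $\lceil s/T\rceil$ residual, optimal |
| Theorem 3(2) | connected, almost all weights | $s\le NT$, generic | $1$ | $\lceil s/T\rceil+1$ plain |
| Theorem 4(2) | any connected | all, with any real linear target map | $1$ | $O(N)$ residual |

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, and Section 5 discusses their limits. All proofs are in Appendix A.

## 2 Related Work

### 2.1 Spectral Graph Neural Networks

Wang and Zhang [3] proved that a linear spectral GNN can produce any one-dimensional prediction when the spectrum is simple and no frequency is missing. The theorem of [2] builds on their argument. Later work modifies repeated eigenvalues [4] or studies filters with several input and output channels [5]. The two spectral assumptions still appear in recent universality statements [6, Thm. 4]. These results concern one fixed feature matrix.

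### 2.2 Node-Variant Graph Filters

The closest result on whole operators is due to Segarra, Marques and Ribeiro [7, Cor. 2]. They consider filters $\sum_{k<N}D_kS^k$ with diagonal $D_k$. Such filters implement every matrix if the shift $S$ has distinct eigenvalues and its eigenvectors have no zero entry. Edge-variant filters [8] and local matrix decompositions [9] instead allow a free weight on every edge, which an SPTGNN does not have.

### 2.3 Structured Factorizations and Interpolation

Ye and Lim [10] proved generic Toeplitz factorizations by exhibiting a point at which the product map has a surjective differential. They then multiplied generic factorizations to obtain exact ones. We use both ideas; see [11] for a recent account. Huhtanen and Perämäki [12] factored a generic matrix into $2N-1$ circulant and diagonal matrices, which corresponds to full-degree filters on a directed cycle. Marcotte and Bruna [13] study finite-depth interpolation for residual attention networks through Lie rank conditions.

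## 3 Preliminary

The model of [2] filters each feature dimension separately, so we consider one dimension. A *window* is an $N\times T$ array, flattened node by node into a vector in $\mathbb R^{NT}$. A *batch* $X\in\mathbb R^{NT\times s}$ has $s\ge1$ windows as its columns. For a node set $U$, let $X_U$ consist of the $|U|T$ rows belonging to $U$. We call $X$ **independent on $U$** if $\operatorname{rank}X_U=s$. "Almost every" refers to Lebesgue measure.

**Graph Spectral Filtering.** All windows share an undirected graph with $N\ge2$ nodes, positive edge weights and no isolated node. Let $L$ be its normalized Laplacian and $d(u,v)$ its hop distance. A graph filter is a polynomial $g(L)$ of degree at most $K$, where $K\ge1$. Put $\kappa=\min(K,N-1)$.

A real first-order filter $G=aI+bL$ is **admissible** if $b\ne0$ and no principal minor of $G$ vanishes. For example, $I+L$ and the low-pass filter $3I-L$ are positive definite, hence admissible on every graph.

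**Temporal Spectral Filtering.** A temporal filter applies the discrete Fourier transform, a complex weight matrix, and the inverse transform. We keep all $T$ modes, which is our form of condition (3) above. The filter is then an arbitrary complex $T\times T$ matrix. As in [2], each node has its own filter, so a temporal layer is $\Phi=\operatorname{diag}(\Phi^1,\dots,\Phi^N)$. We speak of *real weights* when these matrices and the polynomials $g$ are real.

## 4 A Theory of Depth for Spectral-Temporal GNNs

### 4.1 General Formulation

**Building Block.** We study the block of [2] both without and with an identity skip connection:
$$
\text{plain: } B=\Phi\,(g(L)\otimes I_T),\qquad \text{residual: } B=I+\Phi\,(g(L)\otimes I_T).
$$
A model with $M$ blocks and weights $\theta$ computes $F_\theta=B_M\cdots B_1$. Its graph filters are trainable unless we prescribe them.

**Definition 1.** A model is **universal on $X$** if, with complex weights, $F_\theta X=Y$ is solvable for every $Y\in\mathbb C^{NT\times s}$ outside the zero set of some nonzero polynomial.

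A universal model thus attains almost every target and approximates every target. The next proposition collects standard consequences. Its last readout uses the centering and scaling familiar from lazy training [14].

**Proposition 1.** *The following are equivalent:*

1. *The model is universal on $X$.*
2. *Its outputs with real weights contain a nonempty open subset of $\mathbb R^{NT\times s}$.*
3. *The differential of $\theta\mapsto F_\theta X$ is surjective at some real $\theta$.*

*If these fail, almost every target lies outside the closure of the outputs. If they hold, every real target equals $\operatorname{Re}(F_\theta X)$ for some complex $\theta$. It also equals $c(F_\theta-F_{\theta_0})X$ for real $c,\theta,\theta_0$, with $\theta_0$ independent of the target.*

### 4.2 Expressive Power of Stacked Blocks

**Theorem 1.** *For either block type, a model of some depth is universal on $X$ if and only if $X$ is independent on every connected component. In that case, $N$ residual blocks or $N\lceil\log_2N\rceil+1$ plain blocks suffice, with first-order graph filters.*

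**Eigenvalues and Frequency Components.** For one window on a connected graph, the criterion is simply $X\neq0$. Conditions (1) and (2) of [2] imply both connectivity and $X\ne0$.

For $s\le T$, we also obtain every real target exactly. Indeed, an open set of real outputs contains a batch that is independent on each single node, and one further block with $g=1$ sends that batch anywhere. Conditions (1) and (2) are therefore not necessary when temporal filters are individual. The harder case is $s>T$, where a node cannot separate the windows by itself and must collect information through the graph.

**Theorem 2 (Optimal depth).** *Let $G$ be admissible, let $s\le NT$, and put $m=\lceil s/T\rceil$.*

1. *Suppose every node lies in a connected set of at most $M$ nodes on which $(G\otimes I_T)X$ is independent. Then $M$ residual blocks, all with the fixed graph filter $G$, are universal on $X$.*
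2. *On every connected graph, $m$ such blocks are universal on almost every $X$. Moreover, $N$ such blocks represent almost every complex $NT\times NT$ matrix.*
3. *Any model of either type that is universal on a batch of $s$ windows has*
$$M\ge \frac{sNT}{NT^2+\kappa}.$$
*If $K\le T$, then $M\ge m$.*

**Depth versus Degree.** For $1\le K\le T$, the minimum residual depth on generic batches is exactly $\lceil s/T\rceil$ on every connected graph. When $T$ divides $s$, the model has exactly as many trainable weights as the target has entries. Even unbounded degree reduces the lower bound $s/T$ by at most a factor $1+T^{-2}$.

**Why the Spectrum Disappears.** We take blocks $I+\eta_k\Delta G$, with one diagonal matrix $\Delta$ and widely separated small numbers $\eta_k$. In the limit, the tangent space of the stack contains all matrices
$$\sum_{k<M}D_k(G\Delta)^kG,\qquad D_k\text{ diagonal}.$$
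Apart from the last factor, these are the node-variant filters of [7] for the new shift $G\Delta$. A generic $\Delta$ makes this shift observable from every node, whatever the spectrum of $G$.

### 4.3 Design of Blocks and Weights

**Removing the Residual Connection.** Consecutive plain blocks have redundant weights, because a temporal filter common to all nodes can be moved from one block to the next. In the first two cases below, this costs at most one block.

**Theorem 3.** *Let the graph be connected, let $s\le NT$, and put $m=\lceil s/T\rceil$.*

1. *If $K$ is at least the diameter and $X$ is independent on some set of $m$ nodes, then $m+1$ plain blocks are universal on $X$. With real weights, they attain almost every real target.*
2. *With $K=1$, $m+1$ plain blocks are universal on almost every $X$ for every weighted tree. The same holds for almost every positive weighting of any connected graph.*
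3. *With $K=1$ and arbitrary positive edge weights, $2m-1$ plain blocks are universal on almost every $X$ if $s\le NT/2$. Also, $N\lceil\log_2N\rceil+1$ plain blocks are universal on every $X$ of rank $s$.*
4. *If $s=NT$, $T\ge2$ and $K\le T$, then at least $N+1$ plain blocks are necessary.*

**Real Weights.** Over the reals, an open set of outputs need not be dense. A constant factor in depth closes this gap without changing the readout.

**Theorem 4.** *Let the graph be connected, and use residual blocks with real weights and $K=1$.*

1. *If $T$ is even and $s\le NT/2$, then for almost every $X$, $\lceil2s/T\rceil$ blocks attain almost every real target.*
2. *Every real $NT\times NT$ matrix is represented exactly by at most $12N+7$ blocks if $T$ is even, and by at most $36N+7$ blocks if $T\ge3$ is odd.*

### 4.4 Connection to Related Work

Compared with [2], our results drop both spectral assumptions and pass from one window to as many as $NT$, the maximum for a linear model. Individual temporal filters are essential for this. If all nodes share their filters, every $F_\theta$ commutes with $L\otimes I_T$. Individual filters also act as node identifiers, so Weisfeiler–Leman bounds, which presuppose shared weights, do not apply.

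For $T=1$, Theorem 2 uses the same $N^2$ coefficients as the filters of [7], but arranges them in a cascade. On the unweighted complete graph, the filters $\sum_kD_kL^k$ span at most $2N$ dimensions at any order. The cascade reaches all $N^2$ dimensions there and on every other connected graph. When the spectral assumptions of [7] hold, that result retains the advantage of attaining every matrix through a linear solve.

Compared with the Toeplitz and circulant factors of [10], [12], our factors are local to an arbitrary prescribed graph. The main step is to prove full rank at the parameter-counting bound for all such graphs. Bounding a dimension by degenerating tangent spaces is a familiar strategy for secant varieties; see, for example, [15].

## 5 Conclusion

For stacked linear SPTGNNs with individual temporal filters, connectivity replaces the spectral assumptions of earlier universality theorems. Each residual block adds capacity for $T$ generic windows, up to the limit $NT$.

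Our results have three main limitations. The exact depth concerns almost all targets with complex weights, or equivalently an open set of targets with real weights. For exact representation of all real operators we determine only the order of the depth. For plain first-order blocks with exceptional edge weights, a factor of about two remains when $s\le NT/2$, and a logarithmic factor in general. Finally, the proofs do not bound the conditioning of the weights or analyze training.

## References

[1] D. Cao et al., "Spectral temporal graph neural network for multivariate time-series forecasting," NeurIPS, 2020.

[2] M. Jin, G. Shi, Y.-F. Li, B. Xiong, T. Zhou, F. D. Salim, L. Zhao, L. Wu, Q. Wen, and S. Pan, "Towards expressive spectral-temporal graph neural networks for time series forecasting," arXiv:2305.06587.

[3] X. Wang and M. Zhang, "How powerful are spectral graph neural networks," ICML, 2022.

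[4] K. Lu et al., "Improving expressive power of spectral graph neural networks with eigenvalue correction," arXiv:2401.15603.

[5] A. Roth and T. Liebig, "What can we learn from MIMO graph convolutions?" arXiv:2505.11346.

[6] S. K. Navuluru et al., "Unifying graph neural networks through a common layer equation," arXiv:2608.16097.

[7] S. Segarra, A. G. Marques, and A. Ribeiro, "Optimal graph-filter design and applications to distributed linear network operators," *IEEE Trans. Signal Process.*, 2017; arXiv:1510.03947.

[8] M. Coutino, E. Isufi, and G. Leus, "Advances in distributed graph filtering," arXiv:1808.03004.

[9] P. D. Gader, "Necessary and sufficient conditions for the existence of local matrix decompositions," *SIAM J. Matrix Anal. Appl.*, 1988.

[10] K. Ye and L.-H. Lim, "Every matrix is a product of Toeplitz matrices," *Found. Comput. Math.*, 2016.

[11] J.-H. Ju and T. Kim, "Structured matrix factorization length," arXiv:2606.07407.

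[12] M. Huhtanen and A. Perämäki, "Factoring matrices into the product of circulant and diagonal matrices," *J. Fourier Anal. Appl.*, 2015.

[13] S. Marcotte and J. Bruna, "Universal interpolation for deep residual self-attention networks," arXiv:2610.01981.

[14] L. Chizat, E. Oyallon, and F. Bach, "On lazy training in differentiable programming," NeurIPS, 2019.

[15] J. Draisma, "A tropical approach to secant dimensions," *J. Pure Appl. Algebra*, 2008.

[16] M. L. J. Hautus, "Controllability and observability conditions of linear autonomous systems," *Indag. Math.*, 1969.

## Appendix A: Proofs

Write $\mathcal D$ for the real diagonal $N\times N$ matrices and $E_{ji}$ for the matrix units. We use two standard facts:

- By Chevalley's theorem, the image of a polynomial map $\mathbb C^a\to\mathbb C^b$ either lies in an algebraic hypersurface or contains the complement of one.
- The image of a real polynomial map is semialgebraic. A dense semialgebraic subset of $\mathbb R^b$ contains an open set of full measure.

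Theorem 1 is proved in A.5, after the two theorems on which it depends.

### A.1 Proof of Proposition 1

The map $\theta\mapsto F_\theta X$ is polynomial with real coefficients. The implicit function theorem gives (3)⇒(2). A nonempty real open set lies in no hypersurface, so Chevalley's theorem gives (2)⇒(1).

If (1) holds, Sard's theorem provides a complex point with surjective differential. Some maximal minor of the Jacobian is then a nonzero polynomial. It is nonzero on a dense open set of real weights, which gives (3). If (1) fails, the outputs lie in a hypersurface. That hypersurface and its set of real points are closed null sets in their respective spaces.

Finally, suppose that all targets with $q\neq0$ are attained, where $q$ is a nonzero polynomial. For real $Y$, the polynomial $Z\mapsto q(Y+\mathrm iZ)$ is nonzero at some real $Z$. Thus $Y$ is the real part of an output. If the differential is surjective at a real $\theta_0$, then $F_{\theta_0}X+Y/c$ is a real output for all large $c$. ∎

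### A.2 Two Lemmas on Tangent Spaces

A *scalar stack* is a model with $T=1$, real weights and invertible blocks. In the residual case, all its graph filters equal $G$. In the plain case, its first graph filter is $I$ and the others have the form $I+\varepsilon L$, where $\varepsilon$ may depend on the block. Define
$$V(\theta)=\{F_\theta^{-1}\dot F\}\subseteq\mathbb R^{N\times N},$$
where $\dot F$ ranges over the directional derivatives with respect to the temporal weights only.

Subspaces $V_n$ **approach** a subspace $W$ if every element of $W$ is a limit of elements $A_n\in V_n$. For a given block type, $W$ is **$M$-attainable** if it is approached by spaces $V(\theta_n)$ of scalar stacks with $M$ blocks. A subspace approached by $M$-attainable subspaces is itself $M$-attainable, as one sees by approximating a basis.

**Lemma 1.** *Let $W=\bigoplus_u\{e_uw:w\in W_u\}$ be $M$-attainable, where each $W_u$ is a space of row vectors. Suppose that for each $u$, the rows of the matrices $(w\otimes I_T)X$, $w\in W_u$, together span $\mathbb R^s$. Then, at some real weights of the $M$-block model, the differential with respect to the temporal filters is surjective. In particular, the model is universal on $X$.*

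*Proof.* Lift a scalar stack to length $T$ by replacing each temporal weight $c$ with $cI_T$. Its operator becomes $F_\theta\otimes I_T$. The derivative of this operator when one filter moves in the direction $C\in\mathbb R^{T\times T}$ is the corresponding scalar derivative tensored with $C$. Hence the differential has range
$$(F_\theta\otimes I_T)\,\big(V(\theta)\otimes\mathbb R^{T\times T}\big)X.\tag{1}$$

By hypothesis, sums $\sum_kC_k(w_k\otimes I_T)X$ with $w_k\in W_u$ give every $T\times s$ matrix at node $u$. So some matrices $(A_i\otimes C_i)X$ with $A_i\in W$ form a basis of $\mathbb R^{NT\times s}$. They remain a basis when the $A_i$ are replaced by sufficiently close elements of $V(\theta_n)$. Since $F_{\theta_n}$ is invertible, (1) is the whole space for large $n$. Apply Proposition 1. ∎

Let $\mathcal B$ be the set of invertible limits of matrices $Z(I+\varepsilon L)Z^{-1}$, with $Z\in\mathcal D$ invertible and $\varepsilon$ real.

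**Lemma 2.** *Let $W$ be $M$-attainable.*

1. *For residual blocks, let $B_n=I+D_nG\to I$ with $D_n\in\mathcal D$. Every subspace approached by $W+\mathcal DGB_n^{-1}$ is $(M+1)$-attainable.*
2. *For plain blocks, $Z^{-1}WZ$ is $M$-attainable for every invertible $Z\in\mathcal D$. If $B_n\in\mathcal B$ and $B_n\to I$, every subspace approached by $W+B_n\mathcal DB_n^{-1}$ is $(M+1)$-attainable.*

*Proof.* Insert a new factor $B$ on the input side of $F$. The product rule gives
$$(FB)^{-1}(\dot FB+F\dot B)=B^{-1}\big(F^{-1}\dot F+\dot BB^{-1}\big)B.\tag{2}$$
For a residual block, $\dot B$ ranges over $\mathcal DG$. Thus $B_n^{-1}(W+\mathcal DGB_n^{-1})B_n$ is $(M+1)$-attainable for large $n$. Since $B_n\to I$, part 1 follows.

In a plain scalar stack the rightmost factor is diagonal, so it can absorb $Z$. This changes $V(\theta)$ into $Z^{-1}V(\theta)Z$. Next, multiplying on the right by $(I+\varepsilon L)D$, with $D\in\mathcal D$, adds one block. Perform these two operations with $D=Z^{-1}$. By (2), the space
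$$B^{-1}WB+\mathcal D=B^{-1}(W+B\mathcal DB^{-1})B$$
is $(M+1)$-attainable for invertible $B=Z(I+\varepsilon L)Z^{-1}$. Taking limits extends this to all $B\in\mathcal B$. Now let $B=B_n\to I$. ∎

### A.3 Proof of Theorem 2

We first show that a diagonal rescaling makes every node an observer. The last step is the eigenvector test of Hautus [16].

**Lemma 3.** *Let $U$ be a connected node set, and let $G_U$ be the corresponding principal submatrix of an admissible $G$. There is a complex diagonal matrix $\Delta$ such that, for every $u\in U$, the rows $e_u^\top(G_U\Delta)^k$, $0\le k<|U|$, span $\mathbb C^U$.*

*Proof.* Fix a nonempty proper subset $S\subset U$. Let $Q_S$ be the space of vectors $y$ such that both $y$ and $G_Uy$ are supported in $S$. An edge joins $S$ to $U\setminus S$, so $\dim Q_S\le|S|-1$.

Suppose $\Delta$ is invertible and $G_U\Delta x=\mu x$, where $x$ has support exactly $S$. Since $G_U$ is invertible, $\mu\ne0$. The nonzero vector $y=\Delta x$ lies in $Q_S$, and
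$$\Delta_{ww}=\mu\,y_w/(G_Uy)_w\qquad(w\in S).$$
The right side is a rational function of $\mu$ and the projective class of $y$. These range over a variety of dimension at most $|S|-1$. Therefore the $|S|$ numbers $\Delta_{ww}$, $w\in S$, lie in a proper algebraic set.

Choose an invertible $\Delta$ avoiding these finitely many sets. Then no eigenvector of $G_U\Delta$ has a zero entry. By the Cayley–Hamilton theorem, the common kernel of the rows in the statement is invariant under $G_U\Delta$. If it were nonzero, it would contain an eigenvector vanishing at $u$. ∎

**Part 1.** Fix $\Delta\in\mathcal D$ and put
$$W^{(k)}=\sum_{j<k}\mathcal D\,G(\Delta G)^j .$$
We claim that $W^{(k)}$ is $k$-attainable. This is trivial for $k=0$. For the inductive step, let $B_\eta=I+\eta\Delta G$. For small $\eta$,
$$B_\eta^{-1}=\sum_{j<k}(-\eta\Delta G)^j+(-\eta\Delta G)^kB_\eta^{-1}.$$
Multiply on the left by $DG$, where $D\in\mathcal D$. The terms with $j<k$ then lie in $W^{(k)}$. Hence, for $\eta\neq0$,
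$$DG(\Delta G)^kB_\eta^{-1}\in W^{(k)}+\mathcal DGB_\eta^{-1}.$$
As $\eta\to0$, the spaces on the right therefore approach $W^{(k+1)}$. Lemma 2(1) proves the claim.

Put $\tilde X=(G\otimes I_T)X$, and note that $G(\Delta G)^j=(G\Delta)^jG$. By Lemma 1, it remains to find one real $\Delta$ such that, for every $u$, the stacked matrix
$$O_u(\Delta)=\Big[\big(e_u^\top(G\Delta)^j\otimes I_T\big)\tilde X\Big]_{0\le j<M}$$
has rank $s$.

Fix $u$, and let $U\ni u$ be the set given by the hypothesis. Take $\Delta$ from Lemma 3 on $U$, and zero elsewhere. The rows $e_u^\top(G\Delta)^j$ are supported in $U$, where they equal $e_u^\top(G_U\Delta_U)^j$. Since $|U|\le M$, we get $\operatorname{rank}O_u(\Delta)=\operatorname{rank}\tilde X_U=s$.

Thus each $O_u$ has an $s\times s$ minor that is a nonzero polynomial in $\Delta$. The product of these $N$ polynomials is nonzero at some real $\Delta$.

**Part 2.** Since $m\le N$, each node lies in a connected set $U$ of exactly $m$ nodes. The matrix $\tilde X_U$ has $mT\ge s$ rows, and $X\mapsto\tilde X$ is invertible. So the hypothesis of part 1 holds for almost every $X$. For the statement about operators, take $X=I_{NT}$ and let $U$ be the whole node set.

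**Part 3.** The graph filters form a vector space of dimension at most $\kappa+1$. Fix a basis. On a dense open set of weights, the first coordinate of each graph filter is nonzero, and we can normalize it to $1$ by rescaling $\Phi$. On this set, the output map factors smoothly through at most $M(NT^2+\kappa)$ parameters. By A.1, a universal model has Jacobian rank $sNT$ on a dense open set. Hence $M(NT^2+\kappa)\ge sNT$.

Now suppose $K\le T$ and $M<m$. Then $s\ge MT+1$ and $M\le N-1$. The inequality gives $M\kappa\ge NT$, whereas $M\kappa\le(N-1)T$. This is a contradiction. ∎

### A.4 Proof of Theorem 3

**Part 1.** Let $\delta$ be the diameter. All entries of $P=(2I-L)^\delta$ are positive. Call an $NT\times NT$ matrix a *column operator at $v$* if it differs from $I$ only in block column $v$.

Given invertible real $T\times T$ matrices $C_w$ for $w\ne v$, let $H_\varepsilon$ be block diagonal, with block $\varepsilon I_T$ at $v$ and block $C_w/P_{wv}$ at $w$. As $\varepsilon\to0$,
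$$H_\varepsilon\big((I+\varepsilon P)\otimes I_T\big)H_\varepsilon^{-1}\longrightarrow I+\sum_{w\ne v}E_{wv}\otimes C_w.$$
A block diagonal factor on the left sets the block $(v,v)$ arbitrarily, and singular $C_w$ follow by continuity. Adjacent block diagonal factors merge. Hence every product of $m$ column operators is a limit of real plain stacks with $m+1$ blocks.

Let $X$ be independent on $U=\{v_1,\dots,v_m\}$. Choose a left inverse $R$ of $X$ whose nonzero columns belong to $U$. For a real target $Y$, put $F=I+(Y-X)R$. Then $FX=Y$, and $F$ differs from $I$ only in the block columns of $U$.

We now use the product form of Gauss–Jordan elimination. Let $F_k$ agree with $F$ in block columns $v_1,\dots,v_k$, and with $I$ elsewhere. Each $\det F_k$ is a polynomial in $Y$ that equals $1$ at $Y=X$. So all $F_k$ are invertible for a dense set of targets. For these targets,
$$F=(F_0^{-1}F_1)(F_1^{-1}F_2)\cdots(F_{m-1}^{-1}F_m),$$
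and the $k$-th factor is a column operator at $v_k$. The real outputs are therefore dense. Being semialgebraic, they contain an open set of full measure. Proposition 1 gives universality.

**Patterns.** For parts 2 and 3, a *pattern* is a set of matrix positions containing the diagonal. We identify it with the span of the corresponding matrix units, and call the other positions *missing*. The diagonal pattern is $1$-attainable.

By Lemma 1, an $M$-attainable pattern with at least $m$ positions in each row makes $M$ blocks universal on almost every $X$. If the full pattern is $M$-attainable, the same holds for every $X$ of rank $s$.

Given a numbering of the nodes by $1,\dots,N$, put $Z_\tau=\operatorname{diag}(\tau^{2^j})$. The map $A\mapsto Z_\tau AZ_\tau^{-1}$ multiplies position $(j,i)$ by $\tau^{2^j-2^i}$. Distinct off-diagonal positions have distinct exponents.

**Part 2.** Suppose first that the graph is a tree. Assign an off-diagonal position $(j,i)$ to the first edge on the path from $j$ to $i$, and call $d(j,i)$ its length. An edge $e=\{a,b\}$ owns exactly one position in each column $i$. Its length is
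$$\ell_e(i)=\max\{d(a,i),d(b,i)\}.$$
If two edges share an endpoint, their functions $\ell_e$ differ by at most $1$. So do their $k$-th smallest values, for every $k$.

We claim that for $0\le k\le N$, some $(k+1)$-attainable pattern consists of the diagonal and $k$ shortest positions of each edge. Let $W$ be such a pattern with $k<N$. Let $\rho_e$ be the least length of a missing position of $e$. Then $|\rho_e-\rho_{e'}|\le1$ for adjacent edges.

Put $B_\varepsilon=I+\varepsilon L$. By the Neumann series, $(B_\varepsilon^{-1})_{ai}$ has exact order $\varepsilon^{d(a,i)}$. For $e=\{a,b\}$, let $D_e\in\mathcal D$ be the indicator of the side of $e$ containing $a$. Then
$$B_\varepsilon D_eB_\varepsilon^{-1}-D_e=\varepsilon L_{ab}(E_{ba}-E_{ab})B_\varepsilon^{-1}.\tag{3}$$
Only rows $a$ and $b$ are nonzero. Consider a missing position $(b,i)$; row $a$ is symmetric.

- If $i$ is on the side of $a$, the position belongs to $e$. The order of its entry in (3) is exactly its length.
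- If $i$ is on the side of $b$, the position belongs to an adjacent edge $e'$. The order of its entry is $d(b,i)+2\ge\rho_{e'}+2>\rho_e$.

Delete from (3) the entries in $W$, divide by $\varepsilon^{\rho_e}$, and let $\varepsilon\to0$. The limit $R_e$ is nonzero and is supported on missing positions of $e$ of length $\rho_e$. By Lemma 2(2), $W+\operatorname{span}\{R_e\}_e$ is $(k+2)$-attainable. Now conjugate by $Z_\tau$ and let $\tau\to0$. This preserves $W$, while each $R_e$, suitably rescaled, tends to one matrix unit in its support. The claim follows.

Take $k=m$ and fix a row $j$. Let $S$ be a set of $m$ nodes nearest to $j$, including $j$. For an edge $e$ at $j$, let $Q_e$ be the side of $e$ not containing $j$. Let $C_e$ be the set of columns of the $m$ chosen positions of $e$. The positions with columns in $C_e\cap Q_e$ lie in row $j$.

We have $|C_e\cap Q_e|\ge|S\cap Q_e|$. Otherwise, since $|C_e|=|S|$, there would be nodes $i\in(S\cap Q_e)\setminus C_e$ and $i'\in C_e\setminus(Q_e\cup S)$. They would satisfy
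$$\ell_e(i)=d(j,i)\le d(j,i')<\ell_e(i'),$$
contradicting the choice of shortest positions. Summing over the edges at $j$ gives at least $m-1$ off-diagonal positions in row $j$. Together with the diagonal, this proves the statement for trees.

For a general connected graph, give weight $1$ to the edges of a spanning tree and weight $0$ to the others. Fix a batch and model weights at which a maximal Jacobian minor is nonzero. This minor is real-analytic in the edge weights on the convex open set where all degrees are positive. It is therefore nonzero for almost every positive weighting. For each such weighting, it is a nonzero polynomial in $X$. Apply Proposition 1.

**Part 3.** We first prove the following step.

*If $W$ is an $M$-attainable pattern and $r$ is a node, some $(M+1)$-attainable pattern contains $W$ and has a new position in every row $j$ for which $(j,r)$ is missing.*

Number the nodes by nondecreasing distance from $r$. With $Z=\operatorname{diag}(\varepsilon^{-d(r,j)})$, the matrices $Z(I+\varepsilon L)Z^{-1}$ tend to a lower unitriangular matrix $B\in\mathcal B$ as $\varepsilon\to0$. Its off-diagonal entry $B_{jw}$ equals $L_{jw}$ if $d(r,w)=d(r,j)-1$, and is zero otherwise. The entry $(B^{-1})_{jr}$ is a sum, over shortest paths from $j$ to $r$, of products of positive numbers $-L_{uw}$. Hence it is positive.

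Put $B_\tau=Z_\tau BZ_\tau^{-1}\in\mathcal B$, which tends to $I$ as $\tau\to0$. The entry $(j',i)$ of $B_\tau E_{jj}B_\tau^{-1}$ is
$$\tau^{2^{j'}-2^i}\,B_{j'j}\,(B^{-1})_{ji},$$
and it vanishes unless $i\le j\le j'$. In row $j$, the exponents are distinct and less than $2^j$. In later rows they are at least $2^j$.

Suppose $(j,r)$ is missing. After deleting the entries in $W$, a nonzero entry remains in row $j$. The remaining entry of least exponent is therefore unique and lies in row $j$. After rescaling, the matrix tends to that matrix unit. Applying Lemma 2(2) to all such $j$ at once proves the step.

If $s\le NT/2$, then $2m-2\le N$. Start from the diagonal pattern and apply the step with $2m-2$ distinct roots. Suppose row $j$ ends with $f$ positions. For at least $2m-2-f$ of the roots $r$, the position $(j,r)$ was missing throughout, so the corresponding step added a position to the row. Thus $f\ge1+(2m-2-f)$, which gives $f\ge m$. The depth is $2m-1$.

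For the last assertion, use sweeps in which each node is the root once. A row with $y$ missing positions after a sweep gained at least $y$ positions during it. Each sweep therefore at least halves the number of missing positions in every row. After $\lceil\log_2N\rceil$ sweeps, none remains.

**Part 4.** By Theorem 2(3), we need only exclude $M=N$. Normalize the graph filters as in that proof. Generically, the temporal filter $C$ of node $1$ in a block is invertible. The factor $I_N\otimes C$ commutes with graph filters, so it can be moved into the next temporal layer. Doing this successively makes the filter of node $1$ the identity in the first $N-1$ blocks.

The Jacobian rank is thus at most
$$N^2T^2+N\kappa-(N-1)T^2 .$$
For $N=2$, we have $N\kappa\le2<T^2$. For $N\ge3$, we have $N\kappa\le NT<(N-1)T^2$. In both cases the rank is less than $N^2T^2$. ∎

### A.5 Proof of Theorem 1

On a component $U$, every output is a linear image of $X_U$. If $\operatorname{rank}X_U<s$, there is a fixed $z\ne0$ with $Y_Uz=0$ for all outputs $Y$. So no model is universal.

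Conversely, suppose $X$ is independent on every component $U$. Then so is $(G\otimes I_T)X$, because its restriction is $(G_U\otimes I_T)X_U$ and $G_U$ is invertible. Theorem 2(1) gives the residual statement.

For plain blocks, the Jacobian with respect to the temporal filters is block diagonal over the components. By the proof of Theorem 3(3), each component's Jacobian has full row rank for some weights at depth $N\lceil\log_2N\rceil+1$. For smaller components, pad the stack with identity blocks. Each of these rank conditions holds on a dense open set of weights, so they all hold simultaneously somewhere. Apply Proposition 1. ∎

### A.6 Proof of Theorem 4

Fix an admissible $G$.

**Part 1.** Identify $\mathbb R^T$ with $\mathbb C^{T/2}$. A complex model with window length $T/2$ and graph filter $G$ is then a real model with window length $T$. By Theorem 2(2), at depth $\lceil2s/T\rceil$ a maximal Jacobian minor of the complex model is a nonzero polynomial in the weights and the batch. For almost every complex batch, the outputs therefore have nonempty interior. By Chevalley's theorem, they contain almost every complex target. Under the identification, this is the assertion.

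**Part 2.** We first represent a neighborhood of the identity.

Let $T$ be even, and let $f$ be the product map of $N$ residual blocks with window length $1$. By Theorem 2(2), its complex image contains $\{q\ne0\}$ for some nonzero polynomial $q$. The real points at which $f$ has surjective differential have a nonempty open image. We can therefore choose such a point $\theta$ with $f(\theta)$ invertible and $q(f(\theta)^{-1})\ne0$. Then $f(\theta)^{-1}=f(\zeta)$ for some complex weights $\zeta$.

Choose a real $T\times T$ matrix $J$ with $J^2=-I$, and replace each weight $a+b\mathrm i$ of $\zeta$ by $aI+bJ$. This substitution is a homomorphism of real algebras, and $f(\zeta)$ is real. Hence it gives $N$ real blocks computing $f(\theta)^{-1}\otimes I_T$. By (1) with $X=I$, another $N$ real blocks cover a neighborhood of $f(\theta)\otimes I_T$. Their composition covers a neighborhood of $I$ with $2N$ blocks.

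Now let $T\ge3$ be odd. For $t=1,2,3$, use temporal filters supported on the time indices other than $t$. By the even case, $2N$ such blocks cover a neighborhood of the identity in the general linear group on those $N(T-1)$ coordinates, and they fix the remaining coordinates. Every pair of time indices avoids at least one of $1,2,3$. The tangent spaces of the three groups therefore span all $NT\times NT$ matrices. By the implicit function theorem, $6N$ blocks cover a neighborhood of $I$.

Every upper or lower unitriangular matrix is conjugate, by a diagonal matrix, to a matrix in this neighborhood. It remains to factor an arbitrary matrix into unitriangular and diagonal ones.

Let $\mathcal O$ be the dense open set of matrices with nonzero leading principal minors. Its elements have LDU factorizations, and it is preserved by left multiplication with invertible lower triangular matrices. For invertible $A$, choose $R\in\mathcal O\cap\mathcal OA^{-1}$, and let $R_+$ be the upper unitriangular factor of $R$. Then $R_+A\in\mathcal O$. So $A$ is a product of three unitriangular matrices and a diagonal matrix.

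An arbitrary square matrix has the form $A\Pi A'$, with $A,A'$ invertible and $\Pi$ diagonal. It is consequently a product of six matrices from our neighborhood, interleaved with seven diagonal matrices. A diagonal matrix $\Lambda$ is one residual block, with $g=1$ and $\Phi=\Lambda-I$. The total is $12N+7$ blocks for even $T$ and $36N+7$ blocks for odd $T\ge3$. ∎
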